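# Conditional Coverage in Online Conformal Prediction via One Exponential Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Areces, Mohri, Hashimoto, and Duchi (2025). That theorem shows that online gradient descent on the quantile loss attains time-conditional coverage at a polynomial rate, with high probability, when the conditional quantiles are linear in features of the past. Our proof uses the inequality $e^y\le 1+y+y^2$, Jensen's inequality, and Markov's inequality. It needs no curvature bound for the loss, no decomposition of the gradient into mean and noise, and no martingale concentration inequality. It covers every batch size and learning rate schedule in the original statement. It also lowers the constant from 624 to 4 and divides the confidence term by the dimension.

## 1. Introduction

A confidence set that is right ninety percent of the time on average is small comfort to someone who needs it to be right today. We would rather know that it covers the next label with the promised probability, given everything seen so far. Areces et al. (2025) show that gradient descent on a well-specified linear quantile model achieves this goal without stationarity or mixing. Their main convergence result, Theorem 5.4, gives the rate.

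Their proof adapts that of Rakhlin et al. (2012). It establishes quadratic growth of the expected loss, unrolls the gradient recursion, and applies a Freedman-type inequality to the accumulated noise. The variance of this noise depends on the distances being bounded, so a strong induction and several estimates on products of learning rates are needed to finish. We know of no other published proof. The shortest one we can assemble from existing tools uses the moment generating function recursion of Harvey et al. (2019). This avoids the unrolling, but still needs one argument for the mean of the gradient and another for its noise.

Our observation is that quantile tracking requires only one argument. If a threshold misses the true quantile by $r$, then its miscoverage probability moves away from the target by at least a multiple of $|r|$, in the direction that corrects the mistake. The resulting progress has mean at least a multiple of $r^2$ and square at most $r^2$. A second-order Taylor bound therefore controls its exponential moment directly, with no centering. The usual one-step induction for the *expected* squared error then gives the *high-probability* bound.

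This comparison of two moments is a Bernstein condition on the linearized loss, which Koolen et al. (2016) use to bound regret. The induction is a form of the recursion of Harvey et al. (2019), run at a single argument. We contribute their combination, and Appendix A compares it with the earlier routes step by step.

The paper is organized as follows.

- Sections 2 and 3 give the assumptions and the algorithm.
- Section 4 states a one-step lemma and the convergence theorem, and checks that the theorem implies both conclusions of Theorem 5.4 of Areces et al. (2025).

The proofs are in Appendix B and rely on none of the cited work.

## 2. Preliminaries

We observe pairs $(X_t,Y_t)$ generating a filtration $\{\mathcal F_t\}_t$. A score function $s_t$ and a threshold $q_t$, both determined by the past, give the confidence set
$$C_t(X_t)=\{y: s_t(X_t,y)\le q_t\}.$$
This set misses $Y_t$ exactly when the score $S_t:=s_t(X_t,Y_t)$ exceeds $q_t$. Fix $\alpha\in(0,1)$, and let $q_t^\star$ be the $(1-\alpha)$ quantile of $S_t$ given $\mathcal F_{t-1}$.

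Thresholds are linear in $\mathcal F_{t-1}$-measurable features $Z_t\in\mathbb R^d$, with parameter in a closed convex set $\Theta$. Throughout, the following assumptions of Areces et al. (2025) hold almost surely.

- **Boundedness.** $\|Z_t\|\le G$ for all $t$, and $\Theta$ has diameter $D\in(0,\infty)$.
- **Well-specification.** Some $\theta^\star\in\Theta$ satisfies $q_t^\star=Z_t^\top\theta^\star$ for all $t$.
- **Local density.** Given $\mathcal F_{t-1}$, the score $S_t$ has a density of at least $p>0$ on $[q_t^\star-\varepsilon,q_t^\star+\varepsilon]$.

They also assume that the density is continuous and bounded above on this interval. Our bound on the parameters needs neither condition.

### 2.1. Definitions

For a horizon $T$ and batch size $m\le T$, let $B=\lfloor T/m\rfloor$. Batch $b$ consists of the times $I_b=\{(b-1)m+1,\dots,bm\}$. We write
$$\mathbb E_b[\,\cdot\,]:=\mathbb E[\,\cdot\mid\mathcal F_{(b-1)m}],\qquad \Sigma_b:=\frac1m\sum_{t\in I_b}Z_tZ_t^\top,\qquad \kappa:=p\min\Big\{\frac{\varepsilon}{GD},1\Big\}.$$
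The last hypothesis of the original theorem is that a constant $\mu>0$, there called $\mu_{\min}$, satisfies
$$\mu\le\frac\kappa2\,\mathbb E_b[\lambda_{\min}(\Sigma_b)]\quad\text{almost surely, for all } b\le B. \tag{1}$$
A density integrates to at most one, and $d\,\lambda_{\min}(\Sigma_b)\le\operatorname{tr}\Sigma_b\le G^2$. Hence
$$\kappa GD\le p\varepsilon\le\frac12\qquad\text{and}\qquad \mu\le\frac{\kappa G^2}{2d}. \tag{2}$$

## 3. Algorithm

We study Algorithm 1 of Areces et al. (2025), started at $\theta_1\in\Theta$. It predicts $q_t=Z_t^\top\theta_b$ for $t\in I_b$, and then takes a projected subgradient step on the quantile loss:
$$\theta_{b+1}=\Pi_\Theta(\theta_b-\eta_b g_b),\qquad g_b=\frac1m\sum_{t\in I_b}(\alpha-\mathrm{err}_t)Z_t. \tag{3}$$
Here $\mathrm{err}_t=1$ if $S_t>q_t$ and $\mathrm{err}_t=0$ if $S_t<q_t$. At a tie we allow any $\mathcal F_t$-measurable value in $[0,1]$, which covers every choice of subgradient.

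We have $\|g_b\|\le G$. The parameter error $\Delta_b:=\theta_b-\theta^\star$ is $\mathcal F_{(b-1)m}$-measurable and has norm at most $D$.

## 4. Guarantees under well-specification

We first bound the progress made in one batch, and then turn this bound into a rate.

### 4.1. One-step progress

The usual analysis starts from the inequality $\mathbb E_b\langle g_b,\Delta_b\rangle\ge\mu\|\Delta_b\|^2$. The next lemma says that this inequality also holds inside an exponential. We prove it in Section B.1.

**Lemma 4.1.** *Under the assumptions of Section 2, every $b\le B$ satisfies*
$$\mathbb E_b\exp\Big(-\frac\kappa2\langle g_b,\Delta_b\rangle\Big)\le\exp\Big(-\frac{\kappa\mu}2\|\Delta_b\|^2\Big).$$

### 4.2. Finite-sample convergence

The lemma yields our main result, which we prove in Section B.2.

**Theorem 4.2.** *Under the assumptions of Section 2, fix $c\in[0,1]$ and $\delta\in(0,1)$, and run (3) with $\eta_b=2^{c-1}/(\mu b^c)$. With probability at least $1-\delta$, simultaneously for all $b\le B+1$,*
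$$\|\theta_b-\theta^\star\|^2\le\frac{G^2}{\mu^2b^c}\Big(2+\frac4d\log\frac B\delta\Big). \tag{4}$$
*Suppose also that each $S_t$ has a conditional density of at most $u'$ within distance $GD$ of $q_t^\star$. Then on the same event, for all $t\le T$,*
$$\big|\mathbb P(Y_t\notin C_t(X_t)\mid\mathcal F_{t-1})-\alpha\big|\le\frac{u'G^2}{\mu}\sqrt{\frac m{t^c}\Big(2+\frac4d\log\frac B\delta\Big)}. \tag{5}$$

For $B\ge4$, Theorem 5.4 of Areces et al. (2025) bounds the left sides of (4) and (5) by
$$C\,\frac{(\log(B\log(B)/\delta)+1)G^2}{\mu^2b^c}\qquad\text{and}\qquad C'\sqrt{\frac{\log(T\log(T)/\delta)}{t^c}},$$
where $C$ is universal and $C'$ depends on $m,u',G,\mu$. For such $B$,
$$1\le\log(B/\delta)\le\log(B\log(B)/\delta)\le\log(T\log(T)/\delta).$$
Theorem 4.2 therefore gives both conclusions, with $C=4$ and $C'=\sqrt{6m}\,u'G^2/\mu$. The original proof has $C=624$.

Two further improvements come with the argument. For a single fixed $b$, we may replace $\log(B/\delta)$ in (4) by $\log(1/\delta)$. Also, we use (1) only through the weaker condition $\mathbb E_b[\Sigma_b]\succeq(2\mu/\kappa)I$, which still implies (2) by taking traces. This condition can hold when $m<d$, in which case every $\Sigma_b$ is singular.

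## 5. Conclusion

The finite-sample conditional coverage guarantee for linear quantile tracking follows from one exponential moment, which stays at most one along the whole trajectory. The proof is short because the distance from the threshold to the true quantile controls both the mean and the size of the progress in each step. Our argument concerns this well-specified finite-sample theorem. The adversarial, asymptotic, and mis-specified guarantees of Areces et al. (2025) have different hypotheses, and we do not revisit them.

## A. Related work

The one-step induction for the expected squared error of stochastic gradient descent is classical (Nemirovski et al., 2009; Rakhlin et al., 2012). So is the use of exponential potentials to turn drift into tail bounds (Hajek, 1982). Chen & Maguluri (2026) describe this technique for stochastic approximation.

The closest argument to ours is that of Harvey et al. (2019, Section 4). They bound the moment generating function of a nonnegative process satisfying $U_{b+1}\le a_bU_b+\beta_bw_b\sqrt{U_b}+\gamma_b$, where $w_b$ is bounded and conditionally centered. To apply their result here, one must bound the mean gradient, separate and normalize the noise, rescale the recursion into this form, and bound its coefficients for the given schedule. Table 1 lists what each route requires when written out in full.

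| Step | Areces et al. (2025) | Via Harvey et al. (2019) | This paper |
|---|---|---|---|
| Mean of the gradient | Quadratic growth of the expected loss | Separate drift bound | Lemma 4.1 |
| Centered noise | Freedman-type inequality (Bartlett et al., 2008) | Normalization and Hoeffding's lemma | Never introduced |
| Propagation in time | Unrolling, three lemmas on products, strong induction | Recursion for the whole moment generating function | Induction on one expectation |

*Table 1.* Three routes to the finite-sample theorem.

The saving over the second route is naturally smaller than the saving over the first. It comes mainly from Lemma 4.1, whose proof is about as long as a proof of the drift bound alone. Both earlier routes also bound the noise by a multiple of $G\|\Delta_b\|$. We keep the smaller quantity $|Z_t^\top\Delta_b|$, which produces the factor $1/d$ in (4).

Several recent papers treat neighboring problems. Chen et al. (2025) use an exponential recursion for smooth objectives with sub-Gaussian noise, and Pham et al. (2025) prove a quantitative Robbins–Siegmund lemma. For learning rates of order $1/b$, both obtain uniform bounds with an iterated logarithm, a refinement that the theorem considered here does not assert. Zhu et al. (2026) simplify the high-probability analysis by changing the algorithm.

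The passage from a Bernstein condition to an exponential moment is standard in the theory of fast rates (van Erven et al., 2015). Steinwart & Christmann (2011) prove variance bounds of this type for the quantile loss. Koolen et al. (2016) impose the condition on the linearized loss, verify it for the scalar absolute loss, and use the stability of the bound $\mathbb E e^X\le1$ under convex combinations and sums over time. Lemma 4.1 is a batched, linear-quantile version of their calculation that retains a negative quadratic term.

Exponential tails for quantile iterations are also known for independent data. Chen et al. (2023) bound the moment generating function in the scalar case. Shen et al. (2024) obtain squared error of order $d/t$ for Gaussian covariates, with failure probability exponentially small in $d$.

## B. Deferred proofs for Section 4

### B.1. Proof of Lemma 4.1

Fix $t\in I_b$ and let $r_t:=q_t-q_t^\star=Z_t^\top\Delta_b$. This is $\mathcal F_{t-1}$-measurable, and $|r_t|\le GD$.

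The conditional law of $S_t$ has no atom at $q_t^\star$, so it puts mass exactly $\alpha$ above $q_t^\star$. It puts mass at least $p\min\{|r_t|,\varepsilon\}\ge\kappa|r_t|$ strictly between $q_t^\star$ and $q_t$. Thus $\mathbb E[\mathrm{err}_t\mid\mathcal F_{t-1}]$ is at most $\alpha-\kappa|r_t|$ when $r_t>0$, and at least $\alpha+\kappa|r_t|$ when $r_t<0$. It follows that $y_t:=\frac\kappa2(\mathrm{err}_t-\alpha)r_t$ satisfies
$$\mathbb E[y_t\mid\mathcal F_{t-1}]\le-\frac{\kappa^2r_t^2}2\qquad\text{and}\qquad y_t^2\le\frac{\kappa^2r_t^2}4\le1,$$
where the last inequality uses (2). Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E[e^{y_t}\mid\mathcal F_{t-1}]\le1-\frac{\kappa^2r_t^2}4.$$

Over $t\in I_b$, the average of $y_t$ is $-\frac\kappa2\langle g_b,\Delta_b\rangle$ and the average of $r_t^2$ is $\Delta_b^\top\Sigma_b\Delta_b$. Convexity of the exponential, the tower property, and (1) give
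$$\mathbb E_b\,e^{-\frac\kappa2\langle g_b,\Delta_b\rangle}\le\frac1m\sum_{t\in I_b}\mathbb E_b\,e^{y_t}\le1-\frac{\kappa^2}4\Delta_b^\top\mathbb E_b[\Sigma_b]\Delta_b\le1-\frac{\kappa\mu}2\|\Delta_b\|^2.$$
The lemma follows from $1-x\le e^{-x}$. $\square$

### B.2. Proof of Theorem 4.2

Set $\eta_0:=1/\mu$. For $b\ge1$, the sequence $1/(\mu\eta_b)=2(b/2)^c$ is nondecreasing and concave. It lies in $[1,2]$ at $b=1$ and equals $2$ at $b=2$. Consequently,
$$0\le\frac1{\eta_b}-\frac1{\eta_{b-1}}\le\mu\qquad\text{for all }b\ge1. \tag{6}$$
The theorem reduces to the following claim.

**Claim B.1.** *Let $W_b:=\|\Delta_b\|^2/\eta_{b-1}-G^2/\mu$. Then $W_1\le0$, and $\mathbb E\,e^{\kappa W_b/4}\le1$ for all $b\le B+1$.*

We prove the claim and then deduce the two bounds.

**Demonstrating Claim B.1.** By (2), $\mu D\le\kappa G^2D/2\le G/4$, so $W_1\le\mu D^2-G^2/\mu\le0$.

Now suppose the claim holds at some $b\le B$. Let $\rho:=1-\mu\eta_{b-1}$, which lies in $[0,1]$ by (6). Projection onto $\Theta$ does not increase the distance to $\theta^\star$, so
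$$\|\Delta_{b+1}\|^2\le\|\Delta_b\|^2-2\eta_b\langle g_b,\Delta_b\rangle+\eta_b^2G^2.$$
Dividing by $\eta_b$ and using both inequalities in (6),
$$\begin{aligned}W_{b+1}&\le\Big(\frac1{\eta_{b-1}}+\mu\Big)\|\Delta_b\|^2-2\langle g_b,\Delta_b\rangle+\eta_{b-1}G^2-\frac{G^2}\mu\\&=\rho W_b+2\big(\mu\|\Delta_b\|^2-\langle g_b,\Delta_b\rangle\big).\end{aligned}$$
Multiply by $\kappa/4$ and exponentiate. Lemma 4.1 gives $\mathbb E_b\,e^{\kappa W_{b+1}/4}\le e^{\rho\kappa W_b/4}$. Since $x\mapsto x^\rho$ is concave,
$$\mathbb E\,e^{\kappa W_{b+1}/4}\le\big(\mathbb E\,e^{\kappa W_b/4}\big)^\rho\le1.$$

**Demonstrating the bounds (4) and (5).** Apply Markov's inequality to the claim and take a union bound over $b=2,\dots,B+1$. With probability at least $1-\delta$, every $b\le B+1$ has $W_b\le\frac4\kappa\log\frac B\delta$, that is,
$$\|\Delta_b\|^2\le\eta_{b-1}\Big(\frac{G^2}\mu+\frac4\kappa\log\frac B\delta\Big).$$
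We have $\eta_{b-1}\le2/(\mu b^c)$: this is immediate for $b=1$, and follows from $b-1\ge b/2$ otherwise. We also have $4/\kappa\le2G^2/(d\mu)$ by (2). Substituting these two bounds gives (4).

Finally, a time $t\le T$ lies in batch $b=\lceil t/m\rceil\le B+1$, and $b^c\ge t^c/m$. The coverage error is the conditional mass of $S_t$ between $q_t^\star$ and $q_t$. Since $|q_t-q_t^\star|\le GD$, the density upper bound gives
$$\big|\mathbb P(S_t>q_t\mid\mathcal F_{t-1})-\alpha\big|\le u'|q_t-q_t^\star|\le u'G\|\Delta_b\|,$$
and (5) follows from (4). $\square$

**Remark (initialization outside $\Theta$).** For an arbitrary $\theta_1\in\mathbb R^d$, no bound on $\|\Delta_1\|$ is possible, but every other conclusion remains valid. Indeed, $\theta_2\in\Theta$ gives $W_2\le2\mu D^2-G^2/\mu\le0$, so the induction can start at $b=2$. For $t\le m$, the right side of (5) exceeds one, because $u'\ge\kappa\ge2\mu/G^2$.
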